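\documentclass[12pt,a4paper]{article}

\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{satz}{Theorem}[section]
\newtheorem{lem}[satz]{Lemma}
\newtheorem{cor}[satz]{Corollary}
\newtheorem{anm}[satz]{Remark}
\newtheorem{bsp}[satz]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Almost Isometric Orlicz Spaces and the Uniqueness of Symmetric Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $0<\eps\le1$ and a sufficiently large power of two $n$, we construct Orlicz spaces $\ell_M^n$ and $\ell_N^n$ which are $(1+\eps)$-isomorphic, although their unit vector bases are not $\exp(c\eps^2\sqrt{\log n/\log\log n})$-equivalent. Conversely, the bases of any two $1$-symmetric $n$-dimensional spaces at bounded Banach--Mazur distance are, after scaling, $\exp(O(\sqrt{\log n\log\log n}))$-equivalent. Along powers of two, the worst case is therefore $\exp((\log n)^{1/2+o(1)})$. The previous lower bound, due to Gowers, grows more slowly than every power of $\log n$. As a corollary, two sequences of iid random variables can generate almost isometric norms $\Ex\max_{i\le n}|x_i\xi_i|$ while their expected maxima differ by a factor of this size.
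\end{abstract}

\section{Introduction}

Orlicz norms arise whenever one averages over permutations or takes the largest of many independent random variables. They are a basic tool in the study of order statistics, of symmetric subspaces of $L_1$ and of the isomorphic invariants of finite-dimensional spaces. For symmetric bases and Orlicz spaces we refer to \cite{JMST} and \cite{LT}, and for the Banach--Mazur distance to the recent survey \cite{LS}.

Following the combinatorial work in \cite{KS1} and \cite{KS2}, it was shown in \cite{GLSW} and \cite{GLSW4} that integrable, independent and identically distributed (iid) random variables $\xi_1,\ldots,\xi_n$ generate an Orlicz norm, {\it i.e.},
\begin{equation}\label{eq:generate}
   \Ex\max_{1\le i\le n}|x_i\xi_i|\sim\norm{x}_M .
\end{equation}
Christensen, Prochno and Riemer \cite{CPR} inverted this relation. For a smooth and suitably normalized $M$, one may take
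\begin{equation}\label{eq:CPR}
   \mathbb P(\xi_1\ge v)=\tfrac1vM'\left(\tfrac1v\right)-M\left(\tfrac1v\right).
\end{equation}
Further inversion formulas are given in \cite{ACPP}, and the uniqueness of the distribution for sums is studied in \cite{ASZ}. In all these results the coordinates are part of the data. Evaluating \eqref{eq:generate} at the vector $\one_k=e_1+\cdots+e_k$ recovers $M^{-1}(1/k)$, up to a constant, for every $k\le n$. One may ask what can be recovered if only the normed space is known, and not its coordinates.

This is a case of a classical problem. Call $X=(\R^n,\norm{\cdot}_X)$ symmetric if its norm is invariant under permutations and sign changes of the coordinates. For two symmetric spaces we compare the Banach--Mazur distance $d(X,Y)$ with the constant of equivalence of their bases,
$$
   \varrho(X,Y)=\norm{\mathrm{id}:X\to Y}\norm{\mathrm{id}:Y\to X}.
$$
Clearly $d\le\varrho$. Johnson, Maurey, Schechtman and Tzafriri \cite{JMST} asked whether $\varrho$ is bounded by a function of $d$ alone. Sch\"utt \cite{Sch} proved that, for each fixed $\alpha>0$, this is true among spaces with $d(X,\ell_2^n)\ge n^\alpha$. Gowers \cite{Gow} showed that it is false in general. For $n$ a power of two, he constructed an $n$-dimensional space with two $2$-symmetric bases whose constant of equivalence is at least
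\begin{equation}\label{eq:Gowers}
   \exp\left(\frac{\log\log n}{8\log\log\log n}\right).
\end{equation}
To our knowledge this lower bound has not been improved, and no example among Orlicz spaces was known.

We determine the order of growth up to a factor $\log\log n$ in the exponent. It turns out that Orlicz spaces already exhibit it, and that the distance can be taken arbitrarily close to $1$. The main theorem reads as follows.

\begin{satz}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $0<\eps\le1$ and let $n\ge n_0(\eps)$ be a power of two. Then there are Orlicz functions $M,N$ with $M(1)=N(1)=1$ and
$$
   d(\ell_M^n,\ell_N^n)\le1+\eps,
$$
and there are $k,l\le n$ such that
$$
   \min\left\{\frac{\norm{\one_k}_M}{\norm{\one_k}_N},\frac{\norm{\one_l}_N}{\norm{\one_l}_M}\right\}
   \ge\exp\left(c\,\eps^2\sqrt{\frac{\log n}{\log\log n}}\right).
$$
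Both functions are smooth, and $sM'(s)/M(s)$ and $sN'(s)/N(s)$ lie in $[2-\eps,2+\eps]$ for all $s>0$.
\end{satz}

The corresponding upper estimate holds for all symmetric spaces, and even under a weaker hypothesis. Put
$$
   d_w(X,Y)=\inf\left\{\norm{A:X\to Y}\norm{B:Y\to X}:\ \tr(BA)=n\right\}.
$$
For symmetric spaces this is the weak distance of Tomczak-Jaegermann \cite{TJ}. We only use the formula above, which gives $1\le d_w\le d$.

\begin{satz}\label{thm:upper}
There are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}[(a)]
\item If $n\ge3$ and $X,Y$ are $n$-dimensional symmetric spaces with $d_w(X,Y)\le D$, then
$$
   \varrho(X,Y)\le\exp\left(C\sqrt{\log n\cdot\log(D\log n)}\right).
$$
\item If $n$ is a sufficiently large power of two and $(\log n)^{13}\le D\le n$, then there are $n$-dimensional Orlicz spaces $X,Y$ with $d_w(X,Y)\le D$ and
$$
   \varrho(X,Y)\ge\exp\left(c\sqrt{\log n\cdot\log D}\right).
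$$
\end{enumerate}
\end{satz}

Consequently, for every fixed $D>1$, as $n\to\infty$ through the powers of two,
$$
   \sup\{\varrho(X,Y):d(X,Y)\le D\}=\exp\left((\log n)^{1/2+o(1)}\right).
$$
This holds whether the supremum is taken over all $n$-dimensional symmetric spaces or only over Orlicz spaces. We do not know the correct power of $\log\log n$ in the exponent, nor whether part (b) remains true with $d$ in place of $d_w$. In Corollary \ref{cor:rv} we return to the random variables in \eqref{eq:generate}.

The idea of passing from one basis to the other by a sparse matrix that changes the size of supports comes from \cite{Gow}. There the matrix is orthogonal and has about $\log n$ non-zero entries in each row, which limits the size of \eqref{eq:Gowers}. Our main new ingredient is a matrix with about $\exp(\sqrt{\log n\log\log n})$ non-zero entries per row, which expands small sets and is almost orthogonal. Its inverse need not be sparse. We control it by interpolating close to $\ell_2$, in the spirit of Shneiberg's theorem \cite{Shn}. The proof of Theorem \ref{thm:upper}(a) follows the approach of \cite{JMST} and \cite{Sch}, keeping track of the dependence on $n$ and $D$.

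\section{Preliminaries}

By an Orlicz function we mean a convex $M:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. The space $\ell_M^n$ is $\R^n$ with the norm
$$
   \norm{x}_M=\inf\Big\{\rho>0:\sum_{i=1}^nM(|x_i|/\rho)\le1\Big\}.
$$
Thus $\norm{\one_k}_M=1/M^{-1}(1/k)$. The letters $c,C$ denote positive absolute constants whose values may change, while $c_0,c_1,c_2$ are fixed once chosen. We write $a\sim b$ for $ca\le b\le Ca$, and $\norm{S}_2$ for the operator norm of a matrix $S$ on $\ell_2^n$.

For a symmetric space $X$ and $1\le k\le n$, set
$$
   w_X(k)=\norm{\one_k}_X/\sqrt k .
$$
It is standard (see \cite[Section 3.a]{LT}) that $\norm{\one_k}_X\norm{\one_k}_{X^*}=k$. Since both factors increase with $k$, we have
\begin{equation}\label{eq:w}
   w_{X^*}=\frac1{w_X},\qquad
   \sqrt{\frac kl}\le\frac{w_X(l)}{w_X(k)}\le\sqrt{\frac lk}\quad\text{for }k\le l .
\end{equation}
For an $n\times n$ matrix $S$, let
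$$
   \beta_S(k,l)=\frac1{\sqrt{kl}}\max|\langle Sx,y\rangle| ,
$$
where $x,y\in[-1,1]^n$ have at most $k$ and $l$ non-zero coordinates, respectively. Up to logarithmic factors, these numbers control all the operator norms we need.

\begin{lem}\label{lem:dyadic}
For all symmetric spaces $X,Y$ on $\R^n$,
$$
   \norm{S:X\to Y}\le(1+\log_2n)^2\max_{k,l\le n}\beta_S(k,l)\frac{w_Y(l)}{w_X(k)} .
$$
In particular, $\norm{\mathrm{id}:X\to Y}\le(1+\log_2n)^2\max_kw_Y(k)/w_X(k)$.
\end{lem}

\begin{proof}
Let $\norm{x}_X\le1$ and $\norm{y}_{Y^*}\le1$. Order the coordinates of $x$ by decreasing modulus and split $x$ into the pieces with ranks in $[k,2k)$, where $k=1,2,4,\ldots$. Such a piece has at most $k$ non-zero coordinates, each of modulus at most $1/(\sqrt k\,w_X(k))$. Split $y$ in the same way. By \eqref{eq:w}, a pair of pieces contributes at most $\beta_S(k,l)w_Y(l)/w_X(k)$ to $\langle Sx,y\rangle$, and there are at most $(1+\log_2n)^2$ pairs. For the identity, $\beta(k,l)=\min\{k,l\}/\sqrt{kl}$, and \eqref{eq:w} gives $\beta(k,l)w_Y(l)\le w_Y(k)$.
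\end{proof}

Our Orlicz functions are perturbations of $s^2$. Let $u:\R\to\R$ be smooth and compactly supported, with
\begin{equation}\label{eq:u}
   u(0)=0,\qquad|u'|\le\tfrac18,\qquad|u''|\le\tfrac18 .
\end{equation}
For $-1\le\sigma\le1$, define $M_\sigma$ by
\begin{equation}\label{eq:M}
   M_\sigma^{-1}(s)=\sqrt s\,\exp\big(-\sigma u(\log(1/s))\big),\qquad s>0 .
\end{equation}
Write the right-hand side as $g(s)=e^{h(\log s)}$. Then $|h'-\frac12|\le|\sigma|/8$ and $|h''|\le\frac18$, so
$$
   s^2g''(s)/g(s)=h''+(h'-\tfrac12)^2-\tfrac14<0 .
$$
Hence $g$ is increasing and concave, and $M_\sigma$ is an Orlicz function with $M_\sigma(1)=1$. We put $X_\sigma=\ell_{M_\sigma}^n$, so that $X_0=\ell_2^n$. We have
\begin{equation}\label{eq:index}
   w_{X_\sigma}(k)=e^{\sigma u(\log k)},\qquad
   2-|\sigma|\le\frac{sM_\sigma'(s)}{M_\sigma(s)}\le2+|\sigma|,
\end{equation}
and, since $\frac13\le h'\le1$,
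\begin{equation}\label{eq:growth}
   \lambda^{1/3}M_\sigma^{-1}(s)\le M_\sigma^{-1}(\lambda s)\le\lambda M_\sigma^{-1}(s),\qquad\lambda\ge1 .
\end{equation}

We use the following finite-dimensional case of Calder\'on's interpolation theorem for lattices \cite{Cal}.

\begin{satz}\label{thm:Calderon}
Let $E_0,E_1,F_0,F_1$ be lattice norms on $\mathbb C^n$ and let $0<\theta<1$. Define
$$
   \norm{x}_{E_\theta}=\inf\left\{\norm{y}_{E_0}^{1-\theta}\norm{z}_{E_1}^\theta:\ |x_i|\le|y_i|^{1-\theta}|z_i|^\theta\text{ for all }i\right\},
$$
and define $F_\theta$ in the same way. Then every matrix $S$ satisfies
$$
   \norm{S:E_\theta\to F_\theta}\le\norm{S:E_0\to F_0}^{1-\theta}\norm{S:E_1\to F_1}^\theta .
$$
\end{satz}

Identifying $E_\theta$ with an Orlicz space usually costs a factor $2$. Near $\ell_2$ the cost tends to $1$.

\begin{lem}\label{lem:interpolation}
Let $\sigma,\tau\in\{-1,1\}$ and $0<\theta\le\frac13$. Every real matrix $S$ satisfies
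$$
   \norm{S:X_{\theta\sigma}\to X_{\theta\tau}}\le(1+3\theta)\norm{S}_2^{1-\theta}\big(2\norm{S:X_\sigma\to X_\tau}\big)^\theta .
$$
\end{lem}

\begin{proof}
Passing to complex scalars does not change $\norm S_2$ and at most doubles $\norm{S:X_\sigma\to X_\tau}$. Let $E_\theta$ be formed from $E_0=\ell_2^n$ and $E_1=X_\sigma$. By Theorem \ref{thm:Calderon} it suffices to prove, for $\sigma=\pm1$, that
$$
   \norm{x}_{E_\theta}\le\norm{x}_{X_{\theta\sigma}}\le(1+3\theta)\norm{x}_{E_\theta}.
$$
If $\norm x_{X_{\theta\sigma}}\le1$, put $s_i=M_{\theta\sigma}(|x_i|)$. The factorization $|x_i|=(\sqrt{s_i})^{1-\theta}M_\sigma^{-1}(s_i)^\theta$ gives the first inequality.

For the second, let $|x_i|\le|y_i|^{1-\theta}|z_i|^\theta$, where $s_i=|y_i|^2$ and $s_i'=M_\sigma(|z_i|)$ satisfy $\sum s_i\le1$ and $\sum s_i'\le1$. If $s_i=0$, then $x_i=0$. Otherwise put $\lambda=\max\{1,s_i'/s_i\}$. By \eqref{eq:growth},
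$$
   |x_i|\le\lambda^\theta M_{\theta\sigma}^{-1}(s_i)\le M_{\theta\sigma}^{-1}(\lambda^{3\theta}s_i).
$$
As $3\theta\le1$, this yields $M_{\theta\sigma}(|x_i|)\le\lambda^{3\theta}s_i\le s_i+3\theta s_i'$. Summing and using convexity, we get $\norm x_{X_{\theta\sigma}}\le1+3\theta$.
\end{proof}

\section{The Isomorphism}

We begin with a few words on the construction. Suppose that a matrix $T$ has $\Delta$ entries of modulus $\Delta^{-1/2}$ in each row and column, and that its graph is a very good expander. Then $T$ essentially multiplies or divides the size of a small support by $\Delta$. If $u(v+\log\Delta)$ is close to $-u(v)$, such a matrix is well bounded from $X_1$ to $X_{-1}$ and from $X_{-1}$ to $X_1$. The difficulty is to make it invertible, since a square matrix with independent random signs typically has small singular values. We therefore combine commuting random matrices with anticommuting ones. This turns $T^2$ into an average of many independent squares.

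\begin{lem}\label{lem:matrix}
There is an absolute constant $0<c_0\le\frac15$ with the following property. Let $n\ge4$ be a power of two and $0<\eta\le\frac12$. Let $\Delta_0\ge\log_2n$ and $r\in\mathbb N$ satisfy
\begin{equation}\label{eq:size}
   r\log\Delta_0\le c_0\eta^2\log n .
\end{equation}
Then there are an integer $\Delta\in[\Delta_0,2\Delta_0]$ with $\Delta^{4r}\le n$ and a real symmetric $n\times n$ matrix $T$ such that
\begin{enumerate}[(i)]
\item each row of $T$ has exactly $\Delta$ non-zero entries, all of modulus $\Delta^{-1/2}$;
\item $\norm{T^2-I}_2\le\eta$;
\item for $k\le l\le n$ with $k\le\Delta^{r/2}$,
$$
   \beta_T(k,l)\le8r\left(\sqrt{\frac l{k\Delta}}+\Delta^{-1/4}\right).
$$
\end{enumerate}
\end{lem}

\begin{proof}
Put
$$
   m=\lceil4r\log_2(2\Delta_0)\rceil,\qquad t=\log_2n-m,\qquad\Delta=t\lceil\Delta_0/t\rceil .
$$
By \eqref{eq:size}, $m\le9c_0\eta^2\log_2n$. Thus $t\ge\frac12\log_2n$ and $m\le18c_0\eta^2t$. Moreover, $\Delta_0\le\Delta\le2\Delta_0$ and $\Delta^{4r}\le2^m\le n$.

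There is a set $G\subset\F_2^m$ with $\Delta$ elements such that any $4r$ or fewer of them are linearly independent. Indeed, as in the Gilbert--Varshamov bound, choose the elements one at a time and avoid all sums of fewer than $4r$ earlier ones. At most $\Delta^{4r-1}<2^m$ vectors are excluded at each step. Split $G$ into sets $G_1,\ldots,G_t$ of equal size.

For $g\in G$, let $\tau_g$ be the translation by $g$ on $\R^{\F_2^m}$. With signs $\eps_g$ to be chosen, put
$$
   A_i=\sum_{g\in G_i}\eps_g\tau_g .
$$
These matrices are symmetric and commute. On $\R^{\F_2^t}$, with unit vectors $\delta_z$, define
$$
   \gamma_i\delta_z=(-1)^{z_1+\cdots+z_{i-1}}\delta_{z+e_i},\qquad i=1,\ldots,t .
$$
These are the familiar Clifford generators, whose sum is the signed adjacency matrix of the cube (see \cite{Hua}). They are symmetric, with $\gamma_i^2=I$ and $\gamma_i\gamma_j=-\gamma_j\gamma_i$ for $i\ne j$. We set
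$$
   T=\frac1{\sqrt\Delta}\sum_{i=1}^t\gamma_i\otimes A_i .
$$
The rows and columns of $T$ are indexed by $V=\F_2^t\times\F_2^m$, which has $n$ elements. The entry at $(v,v')$ is non-zero exactly when $v'-v=(e_i,g)$ for some $i$ and some $g\in G_i$. In this case we call $g$ the label of the pair. Property (i) is clear.

For (ii), note that the mixed terms in $T^2$ cancel, so
$$
   T^2=I\otimes\frac1\Delta\sum_{i=1}^tA_i^2 .
$$
Hence the eigenvalues of $T^2$ are the numbers
$$
   \frac1t\sum_{i=1}^t\Big(\frac1{\sqrt{|G_i|}}\sum_{g\in G_i}\eps_g\psi(g)\Big)^2,
$$
where $\psi$ runs through the $2^m$ characters of $\F_2^m$. Choose the signs independently and uniformly. For fixed $\psi$, the $t$ squares are independent, have mean $1$, and are subexponential with an absolute constant. By Bernstein's inequality \cite[Theorem 2.8.1]{Ver}, their average differs from $1$ by more than $\eta$ with probability at most $2e^{-c\eta^2t}$. If $c_0$ is small enough, then $2^{m+1}e^{-c\eta^2t}<1$, and some choice of signs gives (ii).

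For (iii) we use a variant of the Moore bound (compare \cite{AHL}). Let $P,Q\subset V$ with $|P|\le k$ and $|Q|\le l$. Consider the bipartite graph, on disjoint copies of $P$ and $Q$, whose edges are the non-zero entries of $T$. Put
$$
   d_1=4r\big(1+\Delta^{1/4}\sqrt{l/k}\big),\qquad d_2=4r\big(1+\Delta^{1/4}\sqrt{k/l}\big).
$$
We claim that this graph has at most $d_1k+d_2l$ edges. Suppose it has more. Successively delete vertices of $P$ of degree at most $d_1$ and vertices of $Q$ of degree at most $d_2$. This leaves a non-empty graph whose degrees exceed $d_1$ on the side of $P$ and $d_2$ on the side of $Q$.

Fix a remaining vertex of $P$. The edges at any vertex have distinct labels. Therefore the number of walks of length $2r$ which start at the fixed vertex and use $2r$ distinct labels exceeds
$$
   \big((d_1-2r)(d_2-2r)\big)^r\ge(d_1d_2/4)^r\ge(2r)^{2r}\Delta^{r/2}.
$$
A set of labels belongs to at most $(2r)!$ of these walks, so more than $\Delta^{r/2}$ sets of labels occur. Two different sets of $2r$ labels have different sums, by the choice of $G$. They thus lead to different end points, all of which lie in $P$. This contradicts $k\le\Delta^{r/2}$ and proves the claim. By (i),
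$$
   \beta_T(k,l)\le\frac{d_1k+d_2l}{\sqrt{\Delta kl}}\le\frac{8rl+8r\Delta^{1/4}\sqrt{kl}}{\sqrt{\Delta kl}},
$$
which is (iii).
\end{proof}

We now choose the function $u$. Fix a smooth $\chi:\R\to[0,1]$ which vanishes outside $[0,1]$ and equals $1$ on $[\frac14,\frac34]$. Given $T$, $\Delta$ and $r\ge8$ as in Lemma \ref{lem:matrix}, put $\delta=\log\Delta$ and
\begin{equation}\label{eq:zigzag}
   u(v)=c_1\delta\,\chi\left(\frac{2v}{r\delta}\right)\sin\left(\frac{\pi v}\delta\right).
\end{equation}
Since $\delta\ge\log2$, we can fix the absolute constant $c_1>0$ so small that \eqref{eq:u} holds and
\begin{equation}\label{eq:anti}
   |u(v+\delta)+u(v)|\le\delta/r\qquad\text{for all }v .
\end{equation}
The function $u$ vanishes for $v\ge r\delta/2$. On the interval $[r\delta/8,3r\delta/8]$, whose length is at least $2\delta$, it takes both values $\pm c_1\delta$. As $\Delta^{r/2}\le n$ and $|u'|\le\frac18$, there are integers $k,l\le n$ with
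\begin{equation}\label{eq:peaks}
   u(\log k)\ge c_1\delta-1,\qquad u(\log l)\le-(c_1\delta-1).
\end{equation}

\begin{lem}\label{lem:endpoint}
With this choice of $u$, we have for $\sigma=\pm1$
$$
   \norm{T:X_\sigma\to X_{-\sigma}}\le K:=16r(1+\log_2n)^2e^{\delta/r}.
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem:dyadic} and \eqref{eq:index}, it suffices to show that for all $k,l\le n$
\begin{equation}\label{eq:goal}
   \beta_T(k,l)\exp|u(\log k)+u(\log l)|\le16r\,e^{\delta/r}.
\end{equation}
Since $T$ is symmetric, we may assume $k\le l$. If $k>\Delta^{r/2}$, then both values of $u$ vanish and $\beta_T(k,l)\le\norm T_2\le2$.

So let $k\le\Delta^{r/2}$, and put $z=\log(l/(k\Delta))\ge-\delta$. From \eqref{eq:u} and \eqref{eq:anti},
$$
   |u(\log k)+u(\log l)|\le\delta/r+|z|/8 .
$$
If $z\ge0$, then (i) gives $\beta_T(k,l)\le k\sqrt\Delta/\sqrt{kl}=e^{-z/2}$. If $-\delta\le z<0$, then (iii) gives
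$$
   \beta_T(k,l)\le8r\big(e^{-|z|/2}+e^{-\delta/4}\big)\le16r\,e^{-|z|/4}.
$$
In both cases \eqref{eq:goal} follows.
\end{proof}

We are ready for the proof of the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $0<\eta\le\frac13$ be a small absolute multiple of $\eps$, to be fixed below. Write $L=\log n$, and choose
$$
   \log\Delta_0=\eta\sqrt{L\log L},\qquad r=\left\lfloor c_0\eta\sqrt{L/\log L}\right\rfloor .
$$
Then \eqref{eq:size} holds. For $n\ge n_0(\eps)$ we also have $\Delta_0\ge\log_2n$, $8\le r\le L$ and $\delta/r\le C\log L$. Take $T$ from Lemma \ref{lem:matrix} and $u$ from \eqref{eq:zigzag}. The constant in Lemma \ref{lem:endpoint} then satisfies $K\le L^C$. Put
$$
   \theta=\frac\eta{\log(4K^2)},\qquad\text{so that}\qquad\frac{c\eta}{\log L}\le\theta\le\eta\quad\text{and}\quad(4K^2)^\theta=e^\eta .
$$

We have $\norm T_2\le1+\eta$. Hence Lemmas \ref{lem:interpolation} and \ref{lem:endpoint} give, for $\sigma=\pm1$,
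$$
   \norm{T:X_{\theta\sigma}\to X_{-\theta\sigma}}\le(1+3\eta)(1+\eta)e^\eta\le1+C\eta .
$$
Next, $\norm{I-T^2}_2\le\eta$ and $\norm{I-T^2:X_1\to X_1}\le1+K^2\le2K^2$. Applying Lemma \ref{lem:interpolation} once more, and using $\eta^{-\theta}\le\eta^{-\eta}\le2$, we obtain
$$
   \norm{I-T^2:X_\theta\to X_\theta}\le(1+3\eta)\,\eta^{1-\theta}e^\eta\le C\eta .
$$
For small $\eta$, the Neumann series shows that $T^2$ has an inverse of norm at most $1+C\eta$ on $X_\theta$. Since $T^{-1}=(T^2)^{-1}T$, it follows that
$$
   \norm{T:X_\theta\to X_{-\theta}}\norm{T^{-1}:X_{-\theta}\to X_\theta}\le1+C\eta .
$$
We fix $\eta=c\eps$ so that the right-hand side is at most $1+\eps$, and we take $M=M_\theta$ and $N=M_{-\theta}$. The bounds on their logarithmic derivatives are contained in \eqref{eq:index}.

Finally, let $k,l$ be as in \eqref{eq:peaks}. By \eqref{eq:index}, both quotients in the theorem are at least $\exp(2\theta(c_1\delta-1))$. For large $n$,
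$$
   2\theta(c_1\delta-1)\ge c_1\theta\delta\ge c\eta^2\sqrt{L/\log L},
$$
which completes the proof.
\end{proof}

\begin{anm}
The function $u$ has to vanish beyond the range in which $T$ expands. By \eqref{eq:anti}, its amplitude may drop only a little in each of the roughly $\log n/\delta$ available periods. By \eqref{eq:u}, the amplitude is also at most of order $\delta$. Balancing these two restrictions produces the square root. The proof of Theorem \ref{thm:upper}(a) shows that every isomorphism is subject to the same two restrictions.
\end{anm}

In terms of the random variables in \eqref{eq:generate}, the theorem takes the following form.

\begin{cor}\label{cor:rv}
Let $0<\eps\le1$ and let $n\ge n_1(\eps)$ be a power of two. There are two iid sequences $(\xi_i)$ and $(\zeta_i)$ of positive integrable random variables and an invertible matrix $S$ such that, for all $x\in\R^n$,
$$
   \Ex\max_{i\le n}|x_i\xi_i|\le\Ex\max_{i\le n}|(Sx)_i\zeta_i|\le(1+\eps)\,\Ex\max_{i\le n}|x_i\xi_i| ,
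$$
whereas for some $k,l\le n$
$$
   \min\left\{\frac{\Ex\max_{i\le k}\xi_i}{\Ex\max_{i\le k}\zeta_i},\frac{\Ex\max_{i\le l}\zeta_i}{\Ex\max_{i\le l}\xi_i}\right\}
   \ge\exp\left(c\,\eps^2\sqrt{\frac{\log n}{\log\log n}}\right).
$$
\end{cor}

\begin{proof}
Take $M,N$ from Theorem \ref{thm:main}, applied with a small absolute multiple $\eps'\le\frac12$ of $\eps$. For $v>0$, let
$$
   \mathbb P(\xi_i\le v)=e^{-M(1/v)},\qquad\mathbb P(\zeta_i\le v)=e^{-N(1/v)} .
$$
Suppose $\norm x_M=1$ and put $\Phi(v)=\sum_iM(|x_i|/v)$. Then $\Phi(1)=1$, so $\Phi(v)$ lies between $v^{-2-\eps'}$ and $v^{-2+\eps'}$. By independence,
$$
   \Ex\max_{i\le n}|x_i\xi_i|=\int_0^\infty\big(1-e^{-\Phi(v)}\big)\,dv .
$$
If $\Phi(v)$ is replaced by $v^{-2}$, the integral equals $\sqrt\pi$. For $\frac32\le p\le\frac52$, the derivative of $1-\exp(-v^{-p})$ with respect to $p$ is dominated by a fixed integrable function of $v$. Therefore, for all $x\in\R^n$,
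$$
   \Big|\Ex\max_{i\le n}|x_i\xi_i|-\sqrt\pi\norm x_M\Big|\le C\eps'\norm x_M .
$$
The same holds for $(\zeta_i)$ and $N$. Both assertions now follow from Theorem \ref{thm:main}, with $S$ a suitable multiple of the isomorphism.
\end{proof}

For large $v$, the tails of these variables agree up to a factor $1+O(\eps)$ with those prescribed by \eqref{eq:CPR}. We close the section by stating the result in the form considered in \cite{Gow}.

\begin{bsp}
Let $\eps,n,M,N$ be as in Theorem \ref{thm:main}. Besides its unit vector basis, $\ell_M^n$ has a $(1+\eps)$-symmetric basis $(f_i)_{i=1}^n$ such that no multiple of $(f_i)$ is $\exp(c\eps^2\sqrt{\log n/\log\log n})$-equivalent to the unit vector basis.
\end{bsp}

\begin{proof}
Let $T:\ell_M^n\to\ell_N^n$ satisfy $\norm T\norm{T^{-1}}\le1+\eps$, and put $f_i=T^{-1}e_i$. Up to scaling, this basis is $(1+\eps)$-equivalent to the unit vector basis of $\ell_N^n$. It remains to compare the sums of the first $k$ and of the first $l$ vectors of the two bases, and to decrease $c$.
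\end{proof}

\section{The Upper Estimate}

We first show that a matrix with many large entries must move supports of size $k$ to supports of a predictable size.

\begin{lem}\label{lem:spread}
Let $E,F$ be symmetric spaces on $\R^n$ and let $S=(s_{ij})$ be a matrix. Suppose that $|s_{ij}|\ge s>0$ on a set $\mathcal E$ of positions which meets every row and every column at most $\Delta$ times, where $\Delta\in\mathbb N$, and that $|\mathcal E|\ge n\Delta/H$. Then for $k\le n$ and $k^+=\min\{k\Delta,n\}$,
$$
   s\sqrt\Delta\,w_F(k^+)\le2H\norm{S:E\to F}\,w_E(k).
$$
\end{lem}

\begin{proof}
Let $J$ be a uniformly distributed set of $k$ columns, and let $Z_i$ be the number of $j\in J$ with $(i,j)\in\mathcal E$. Then $\Ex Z_i\le k\Delta/n$ and $\Ex Z_i^2\le\Ex Z_i+(\Ex Z_i)^2$. By H\"older's inequality,
$$
   \Ex\sqrt{Z_i}\ge\frac{(\Ex Z_i)^{3/2}}{(\Ex Z_i^2)^{1/2}}\ge\frac{\Ex Z_i}{\sqrt{1+k\Delta/n}} .
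$$
Since $\sum_i\Ex Z_i\ge k\Delta/H$, we can fix $J$ such that
$$
   \sum_i\sqrt{Z_i}\ge\frac{k\Delta}{H\sqrt{1+k\Delta/n}}\ge\frac{\sqrt{k\Delta k^+}}{\sqrt2\,H}.
$$
The set $R=\{i:Z_i>0\}$ has at most $k^+$ elements. By Khintchine's inequality with constant $1/\sqrt2$, some vector $x=\sum_{j\in J}\pm e_j$ satisfies
$$
   \sum_{i\in R}|(Sx)_i|\ge\frac s{\sqrt2}\sum_i\sqrt{Z_i}\ge\frac{s\sqrt{k\Delta k^+}}{2H}.
$$
The left-hand side is at most
$$
   \norm S\norm{\one_k}_E\norm{\one_{k^+}}_{F^*}=\norm S\sqrt{kk^+}\,w_E(k)/w_F(k^+),
$$
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) We may assume that the unit vectors have norm $1$ in both spaces. Then $\varrho(X,Y)\le n^2$, so we may also assume $D\le n$. Choose $A=(a_{ij}):X\to Y$ and $B=(b_{ji}):Y\to X$ with
$$
   \norm A=1,\qquad\norm B\le2D,\qquad\sum_{i,j}a_{ij}b_{ji}=n .
$$
We have $|a_{ij}|\le1$ and $|b_{ji}|\le2n$. The positions with $|a_{ij}b_{ji}|\le1/(2n)$ contribute at most $n/2$ to the sum. At the other positions, $|a_{ij}|$ and $|b_{ji}|$ each fall into one of at most $C\log n$ dyadic intervals. Hence there are $a,b>0$ and a set $\mathcal E$ of positions such that
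$$
   |a_{ij}|\ge a,\quad|b_{ji}|\ge b\quad\text{on }\mathcal E,\qquad ab\,|\mathcal E|\ge\frac{cn}{\log^2n}.
$$
For each column $j$,
$$
   \sum_i|a_{ij}b_{ji}|\le\norm{Ae_j}_Y\norm{B^{\mathsf T}e_j}_{Y^*}\le2D,
$$
and the same bound holds for each row. Let $\Delta$ be the largest number of positions of $\mathcal E$ in a row or column. Then $1\le\Delta\le n$, $ab\Delta\le2D$ and $|\mathcal E|\le n\Delta$. With $H=CD\log^2n\ge2D$, we conclude that
$$
   |\mathcal E|\ge n\Delta/H,\qquad ab\Delta\ge1/H .
$$

Put $\alpha=a\sqrt\Delta$, so that $b\sqrt\Delta\ge1/(H\alpha)$. We apply Lemma \ref{lem:spread} to $A$, $A^{\mathsf T}$, $B$ and $B^{\mathsf T}$. In view of \eqref{eq:w}, this gives
\begin{align*}
   \alpha w_Y(k^+)&\le2Hw_X(k),&\alpha w_Y(k)&\le2Hw_X(k^+),\\
   w_X(k^+)&\le2H^3\alpha w_Y(k),&w_X(k)&\le2H^3\alpha w_Y(k^+).
\end{align*}
In terms of $p=\log w_X$, $q=\log(\alpha w_Y)$ and $\Lambda=\log(2H^3)$, these inequalities imply
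\begin{equation}\label{eq:shift}
   |q(k^+)-p(k)|\le\Lambda,\qquad|q(k)-p(k^+)|\le\Lambda .
\end{equation}

We estimate $f=q-p$ in two ways. By \eqref{eq:w} we have $|p(k^+)-p(k)|\le\frac12\log\Delta$, and so
$$
   |f(k)|\le\Lambda+\tfrac12\log\Delta .$$
On the other hand, \eqref{eq:shift} gives $|f(k)+f(k^+)|\le2\Lambda$ and $|f(n)|\le\Lambda$. If $\Delta\ge2$, the iteration $k\mapsto k^+$ reaches $n$ after at most $\lceil\log n/\log\Delta\rceil$ steps, whence
$$
   |f(k)|\le5\Lambda\frac{\log n}{\log\Delta}.
$$
We use the first bound if $\log\Delta\le\sqrt{\Lambda\log n}$ and the second one otherwise. Since $\Lambda\le C\log n$, we get $\max|f|\le C\sqrt{\Lambda\log n}$ in either case. Lemma \ref{lem:dyadic} now yields
$$
   \varrho(X,Y)\le(1+\log_2n)^4\exp\big(2\max|f|\big).
$$
As $\Lambda\le C\log(D\log n)$, part (a) follows.

(b) Write $L=\log n$. We apply Lemma \ref{lem:matrix} with
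$$
   \eta=\tfrac12,\qquad\log\Delta_0=c_2\sqrt{L\log D},\qquad r=\left\lfloor\frac{c_0L}{4\log\Delta_0}\right\rfloor,
$$
where $c_2=c_0/40$. Condition \eqref{eq:size} holds, and $r\ge10$ because $D\le n$. For large $n$ we also have $\Delta_0\ge\log_2n$, $r\le L$ and
$$
   \frac\delta r\le\frac{16(\log\Delta_0)^2}{c_0L}\le\frac14\log D .
$$
Define $u$ by \eqref{eq:zigzag}, and let $X=X_1$ and $Y=X_{-1}$. By (i), $\tr(T^2)=n$. Therefore Lemma \ref{lem:endpoint} gives
$$
   d_w(X,Y)\le K^2\le CL^6\sqrt D\le D
$$
for large $n$, since $D\ge L^{13}$. Finally, \eqref{eq:index} and \eqref{eq:peaks} show that
$$
   \varrho(X,Y)\ge\exp\big(4(c_1\delta-1)\big)\ge\exp\big(c\sqrt{L\log D}\big).
$$
This proves (b).
\end{proof}

\end{document}
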